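\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\LP}{\mathcal{LP}}
\DeclareMathOperator{\sgn}{sgn}

\title[Controllability by the first Legendre modes]{Nonnegative controllability by the first Legendre modes\\ for a degenerate parabolic equation\\ of Budyko--Sellers type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many of the first Legendre polynomials the coefficient $\alpha$ must contain in order to steer $u_t-((1-x^2)u_x)_x=\alpha u+f(x,t,u)$ approximately from any nonzero nonnegative state to any nonnegative target. If $f$ is globally Lipschitz in $u$ and vanishes at $u=0$, or if it is a power absorption, the answer is three, at any prescribed time. For $f=0$ we prove that no two-mode control, whatever its amplitude, makes the worst-case loss of memory of the initial state slower than it is without control. Moreover, every nonzero state that such controls can approach in arbitrarily large times is an entire function with only real zeros. If the time is allowed to tend to zero, on the other hand, two modes steer a Baire-generic nonnegative initial state close to every nonnegative target.
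\end{abstract}

\maketitle

\section{Introduction}

Let $a(x)=1-x^2$. This paper deals with the reaction-diffusion equation
$$u_t-(a(x)u_x)_x=\alpha(x,t)u+f(x,t,u),\qquad (x,t)\in Q_T:=(-1,1)\times(0,T),$$
whose diffusion degenerates at both ends of the interval. Its principal part is that of the Budyko--Sellers climate model, where $u$ is a temperature, $x$ is the sine of the latitude, and $x=\pm1$ are the poles.

For a class of equations that contains this one, Floridia \cite{F} proved that the coefficient $\alpha$ can drive any nonzero nonnegative state $u_0$ close to any nonnegative target $u^*$, in any time. That control is built from a regularization of $\log(u^*/u_0)$, so it must be adjusted separately at each latitude. In energy balance modelling, however, the forcing is commonly described by very few Legendre polynomials $P_0=1$, $P_1=x$, $P_2=\frac12(3x^2-1),\dots$, the eigenfunctions of the diffusion (see \cite{N,NC}). This suggests a question: \emph{how many of the first Legendre modes does the control need, and what can it do when it has too few?}

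\subsection{Problem formulation}
We write $L^2_+$ for the cone of nonnegative functions in $L^2(-1,1)$, and we study
\begin{equation}\label{P}
\begin{cases}
u_t-(a u_x)_x=\alpha(x,t)u+f(x,t,u)&\text{in }Q_T,\\
a u_x|_{x=\pm1}=0,& t\in(0,T),\\
u(\cdot,0)=u_0\in L^2_+ .
\end{cases}
\end{equation}
The following assumption is always in force.
\begin{enumerate}
\item[(F)] The function $f:(-1,1)\times(0,\infty)\times\R\to\R$ is measurable in $(x,t)$, and $f(x,t,0)=0$. For each $M>0$ it is Lipschitz in $u\in[-M,M]$, with a constant $L_M$ independent of $(x,t)$. There is $\nu\ge0$ such that
$$\big(f(x,t,u)-f(x,t,v)\big)(u-v)\le\nu(u-v)^2\qquad\text{for all }u,v\in\R .$$
\end{enumerate}
This covers the nonlinearities of \cite{F}, and also the Stefan--Boltzmann law $-|u|^3u$.

\begin{definition}
A \emph{control of duration $T$} is a function with $\alpha(x,t)=\alpha_k(x)$ for $t\in(t_{k-1},t_k]$, where $0=t_0<\dots<t_m=T$ and $\alpha_k\in C^\infty([-1,1])$. It is an \emph{$N$-mode control} if every $\alpha_k$ lies in $\operatorname{span}\{P_0,\dots,P_{N-1}\}$. It is \emph{concave} if every $\alpha_k$ is concave.
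\end{definition}

No bound is imposed on the amplitude or on the number of steps. Two-mode controls are affine in $x$, hence concave. We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and inner product of $L^2(-1,1)$, and by $\|\cdot\|_p$ the $L^p$ norm.

\subsection{Main results}
We begin with the positive answer.

\begin{theorem}\label{T1}
Let $T>0$, $\ve>0$ and $u_0,u^*\in L^2_+$ with $u_0\ne0$. There is a three-mode control of duration $T$ for which the solution of \eqref{P} satisfies $\|u(T)-u^*\|<\ve$.
\end{theorem}

With one mode fewer the situation is very different, and the reason is the next estimate. Let $S(t)$ be the semigroup of \eqref{P} with $\alpha=f=0$, and put
\begin{equation}\label{rho}
\rho(T):=\big(S(T)\sgn\big)(1)=\tfrac32e^{-2T}-\tfrac78e^{-12T}+\cdots .
\end{equation}
The kernel of $S(T)$ is positive and $S(T)1=1$, so $\rho(T)<1$ for every $T>0$.

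\begin{theorem}\label{T2}
Let $f=0$. Let $u,v$ be two solutions of \eqref{P} with the same concave control and with arbitrary nonzero initial states in $L^2_+$. Then
\begin{equation}\label{memory}
\left\|\frac{u(T)}{\|u(T)\|_1}-\frac{v(T)}{\|v(T)\|_1}\right\|_1\le2\rho(T).
\end{equation}
For $\alpha=0$, the supremum of the left-hand side over the initial states equals $2\rho(T)$.
\end{theorem}

Thus, among all concave controls, the zero control allows the strongest dependence on the initial state. We deduce that two modes are not enough.

\begin{theorem}\label{T3}
Let $\alpha$ be a concave control, for instance a two-mode control.
\begin{enumerate}
\item[(i)] If $|f(x,t,u)|\le L|u|$, then for every $u_0\in L^2_+$ the state $z=u(T)$ satisfies
\begin{equation}\label{valley}
z(x)\int_{-1}^1z\;\ge\;\frac{1-\rho(T)}{2e^{4LT}}\int_{-1}^xz\int_x^1z\qquad\text{for a.e. }x\in(-1,1).
\end{equation}
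In particular, the distance in $L^2(-1,1)$ from $u(T)$ to the target $u^*(x)=x^2$ has a positive lower bound depending only on $T$ and $L$.
\item[(ii)] If $f=-\delta|u|^{\vartheta-1}u$ with $\delta\ge0$, $\vartheta\ge1$, and if $u_0$ is smooth, positive and log-concave on $[-1,1]$, then $u(T)$ is log-concave. In particular, the target $x^2$ cannot be approached from $u_0$.
\end{enumerate}
\end{theorem}

In case (i), controllability at time $T$ fails from \emph{every} initial state, even from the target itself. The linear equation has a much finer obstruction, which lives in the complex plane. Let $\LP$ be the set of restrictions to $(-1,1)$ of the entire functions
\begin{equation}\label{LP}
Ce^{bx-cx^2}\prod_{j\ge1}(1+\zeta_jx)e^{-\zeta_jx},\qquad C,c\ge0,\ \ b\in\R,\ \ \zeta_j\in[-1,1],\ \ \sum_j\zeta_j^2<\infty .
\end{equation}
Apart from $0$, these are the functions of the Laguerre--P\'olya class that are positive on $(-1,1)$. All their zeros are real.

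\begin{theorem}\label{T4}
Let $f=0$ and let $\alpha$ be a two-mode control. If $u_0\in\LP$, then $u(T)\in\LP$. For an arbitrary $u_0\in L^2_+$,
$$\inf_{g\in\LP}\|u(T)-g\|_1\le2\rho(T)\|u(T)\|_1 .$$
The set $\LP$ is closed in $L^1(-1,1)$. Hence it contains every $L^2$ limit of states $u_n(T_n)$ with $T_n\to\infty$, whatever the initial states and the two-mode controls.
\end{theorem}

For example, when $f=0$, two modes cannot bring a constant temperature close to the concave profile $2-x^4$, however much time is allowed, because this profile has two imaginary zeros.

Estimate \eqref{valley} degenerates as $T\to0$, and our last result concerns that regime. Let $\mathcal I(u_0)$ be the set of $L^2$ limits of sequences $u_n(T_n)$, where $T_n\to0$ and $u_n$ solves \eqref{P} with initial state $u_0$ and a two-mode control of duration $T_n$.

\begin{theorem}\label{T5}
\begin{enumerate}
\item[(i)] If $|f(x,t,u)|\le L|u|$ and $u_0$ is continuous and positive on $[-1,1]$, then
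$$\mathcal I(u_0)=\big\{Ce^{bx-cx^2}u_0:\ C,c\ge0,\ b\in\R\big\}.$$
\item[(ii)] For every $f$ satisfying {\rm(F)}, the initial states with $\mathcal I(u_0)=L^2_+$ form a dense $G_\delta$ subset of $L^2_+$.
\end{enumerate}
\end{theorem}

\subsection{Outline of the paper}
Section \ref{art} compares these results with the literature. Section \ref{wp} collects what we need about solutions. The five theorems are proved, in order, in Section \ref{proofs}. Section \ref{climate} returns to the climate model and lists what remains open. Two auxiliary proofs are given in the appendix.

\subsection{State of the art in multiplicative controllability by finitely many modes}\label{art}
For controls with a free dependence on $x$, nonnegative controllability goes back to Khapalov \cite{K}. Degenerate equations were treated in large time by Cannarsa and Floridia \cite{CF} and by Floridia \cite{F1}, and at any time in \cite{F}. Sign-changing states are considered in \cite{FNT}.

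The closest work with finitely many modes is that of Duca, Pozzoli and Urbani \cite{DPU}. For a nonlinear heat equation on a torus, they obtain small-time approximate controllability between states of the same sign. On the circle they use $1,\cos x,\sin x$. They adapt the saturation method of Agrachev and Sarychev, in the bilinear form due to Duca and Nersesyan \cite{DN}. Our proof of Theorem \ref{T1} follows their scheme, with a closed cone in place of a chain of vector spaces and with a comparison argument for the nonlinearity.

Saturation is only a sufficient condition, and the main contribution of this paper concerns what happens without it. The obstruction of Ball, Marsden and Slemrod \cite{BMS} is about exact controllability. Quadratic obstructions such as those of Beauchard and Marbach \cite{BM} are about small controls. Theorems \ref{T2}--\ref{T4} restrict approximate controllability for controls of any size and duration. To our knowledge these restrictions, and Theorem \ref{T5}, are new.

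Several ingredients have precedents in other fields. Ekstr\"om and Tysk \cite{ET} showed, for the term structure equation, that a concave diffusion coefficient and a convex drift preserve log-concavity. The first part of Lemma \ref{logc} is a version of that principle. Applying a two-point maximum principle to a quotient of solutions, with log-concavity controlling the drift, is the method of Andrews and Clutterbuck \cite{AC}. Here the drift has the right monotonicity in the unbounded coordinate $\int_0^x dy/a(y)$, which is the function $\xi_a$ of \cite{F}. We therefore use that coordinate instead of the distance on the sphere, and treat the poles separately. Theorem \ref{T2} is analogous to the result of Ding, Song and Sun \cite{DSS} that boundary influence in the Ising model is largest at zero field. Liggett and Vandenberg-Rodes \cite[Propositions 4.3 and 4.4]{LV} proved that the Wright--Fisher equation $\phi_t=z(1-z)\phi_{zz}$ preserves generating functions with only real zeros. Step 1 in the proof of Theorem \ref{T4} is the counterpart for the Legendre operator. Finally, the category argument in Theorem \ref{T5} is the usual one for universal families \cite{GE}.

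\section{Well-posedness}\label{wp}

\subsection{The Legendre operator}
Let $Au=(au_x)_x$, regarded as the self-adjoint operator in $L^2(-1,1)$ with $AP_n=-n(n+1)P_n$. Then $S(t)=e^{tA}$. The substitution $x=\cos\phi$ identifies $A$ with the Laplace--Beltrami operator on zonal functions on the unit sphere. It also identifies $C^\infty([-1,1])$ with the smooth zonal functions. Indeed, both spaces consist of the Legendre series with rapidly decreasing coefficients, because $\|P_n^{(k)}\|_\infty\le n^{2k}$ for $n\ge1$.

We may therefore use the classical theory of the heat equation on a closed manifold. For $t>0$, the operator $S(t)$ has a continuous and strictly positive kernel on $[-1,1]^2$. If $f=0$ and $u_0$ is smooth, the solution is smooth on each closed rectangle $[-1,1]\times[t_{k-1},t_k]$. The same holds for smooth positive $u_0$ when $f=-\delta|u|^{\vartheta-1}u$.

The \emph{propagator} of a control is the operator $K:u_0\mapsto u(T)$ of the linear problem, with $f=0$. It is a finite product of the compact self-adjoint operators $e^{(t_k-t_{k-1})(A+\alpha_k)}$. Hence $K^*$ is the propagator of the control with its steps in reverse order. Concatenating controls multiplies their propagators.

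\subsection{Solutions of the semilinear problem}
\begin{proposition}\label{exist}
Let $\alpha$ be a control and put $\gamma=\nu+\|\alpha^+\|_\infty$. For bounded $u_0\ge0$, problem \eqref{P} has a unique bounded mild solution in $C([0,T];L^2(-1,1))$. The solution map extends by continuity to $L^2_+$, preserves order, and satisfies
\begin{equation}\label{basic}
0\le u(t)\le e^{\gamma t}S(t)u_0,\qquad\|u(t)-v(t)\|\le e^{\gamma t}\|u_0-v_0\| .
\end{equation}
If $|f(x,t,z)|\le Lz$ for all $0\le z\le\|u\|_\infty$, where $\|u\|_\infty$ may be infinite, then
\begin{equation}\label{sandwich}
e^{-LT}Ku_0\le u(T)\le e^{LT}Ku_0 .
\end{equation}
\end{proposition}

The proof is in the appendix. Under the hypotheses of \cite{F}, these are the strong solutions of that paper.

\subsection{Two further estimates}
\begin{lemma}\label{conj}
Let $\Theta$ and $V$ be smooth on $[-1,1]\times[0,\tau]$. Put
$$W=a\Theta_x^2-\Theta_t,\qquad E=V_t-AV-2a\Theta_xV_x-(A\Theta)V-WV,$$
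and $B=e^{-\Theta(\tau)}S(\tau)e^{\Theta(0)}$. Then $\|B\|\le e^{\tau\|W\|_\infty}$ and
$$\|BV(0)-V(\tau)\|\le e^{\tau\|W\|_\infty}\int_0^\tau\|E(t)\|\,dt .$$
\end{lemma}

\begin{proof}
If $u_t=Au$, then $v=e^{-\Theta}u$ solves $v_t=Av+2a\Theta_xv_x+(A\Theta)v+Wv$. For smooth $z$ we have $\langle Az,z\rangle\le0$ and
$$\langle2a\Theta_xz_x+(A\Theta)z,z\rangle=\int_{-1}^1(a\Theta_xz^2)_x\,dx=0 .$$
The two claims are the resulting energy estimates for $z=v$ and $z=v-V$.
\end{proof}

The next lemma uses the constant mode to make the nonlinearity negligible in short times.

\begin{lemma}\label{transfer}
For every $M>0$ there is $\Lambda>0$ with the following property. Let $K$ be the propagator of an $N$-mode control of duration $\tau\le1$, and let $\eta>0$. There is an $N$-mode control of duration at most $2\tau$ which, started at any time from any state $0\le w\le M$, drives \eqref{P} to a state $z$ with
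$$\|z-Kw\|\le(e^{2\Lambda\tau}-1)\|Kw\|+\eta .$$
\end{lemma}

\begin{proof}
Let $\Lambda=1+L_{Me^\nu}$, let $\alpha$ be the given control, and let $b=\|\alpha\|_\infty$. Apply $\alpha-b\le0$ for a time $\tau$, and then the constant $b\tau/\tau'$ for a time $\tau'\le\tau$. This control has propagator $S(\tau')K$.

By \eqref{basic}, the solution is at most $Me^\nu$ in the first phase, and at most $M'=Me^{2\nu+b\tau}$ in the second. Since $M'$ does not depend on $\tau'$, we may require $L_{M'}\tau'\le\Lambda\tau$. Using \eqref{sandwich} in each phase, we get
$$e^{-2\Lambda\tau}S(\tau')Kw\le z\le e^{2\Lambda\tau}S(\tau')Kw .$$
As $K$ is compact, $\|S(\tau')Kw-Kw\|\le\eta$ for all such $w$ once $\tau'$ is small enough.
\end{proof}

\section{Proof of the main results}\label{proofs}

\subsection{Controllability with three modes}
Let $\mathcal G_N$ be the set of bounded operators $B$ on $L^2(-1,1)$ with this property: for every compact set $\mathcal K$ and every $\ve>0$, some $N$-mode control of duration less than $\ve$ has a propagator $K$ with $\sup_{w\in\mathcal K}\|Kw-Bw\|<\ve$.

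The set $\mathcal G_N$ is closed under products. To approximate $B_2B_1$ on $\mathcal K$, first choose $K_2$ close to $B_2$ on $B_1\mathcal K$, and then choose $K_1$ close to $B_1$, with the tolerance divided by $\|K_2\|$. It is also closed under strong limits of sequences, since these are uniform on compact sets. Identifying a function with its multiplication operator, we see that
$$\mathcal C_N:=\{\varphi\in C([-1,1]):\ e^{t\varphi}\in\mathcal G_N\text{ for all }t\ge0\}$$
is a closed convex cone in $C([-1,1])$.

\begin{lemma}\label{cone}
The cone $\mathcal C_2$ contains $b_0+b_1x-cx^2$ for all $b_0,b_1\in\R$ and $c\ge0$. Moreover, $\mathcal C_3=C([-1,1])$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a polynomial of degree less than $N$, and apply the control $\varphi/\tau$ for a time $\tau$. On any subinterval its propagator has norm at most $e^{\|\varphi\|_\infty}$. For smooth $w$, the function $e^{t\varphi/\tau}w$ solves the linear equation up to an error bounded independently of $\tau$. By Duhamel's formula the propagators tend strongly to $e^\varphi$ as $\tau\to0$. Thus $\mathcal C_N$ contains the polynomials of degree less than $N$.

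Next we claim that
\begin{equation}\label{square}
\varphi\text{ smooth and }\pm\varphi\in\mathcal C_N\quad\Longrightarrow\quad a\varphi_x^2\in\mathcal C_N .
\end{equation}
Apply Lemma \ref{conj} with $\Theta=\kappa\varphi$, $\tau=\kappa^{-2}$ and $V=\exp(\kappa^2ta\varphi_x^2)w$, where $w$ is smooth. Then $\tau\|W\|_\infty$ does not depend on $\kappa$, and $E=O(\kappa)$. Therefore
$$e^{-\kappa\varphi}S(\kappa^{-2})e^{\kappa\varphi}\to e^{a\varphi_x^2}\quad\text{strongly as }\kappa\to\infty .$$
Fix a large $\kappa$, and approximate first the left factor and then the right factor by propagators, as for products. This gives $e^{a\varphi_x^2}\in\mathcal G_N$. Replacing $\varphi$ by $\sqrt t\,\varphi$ proves \eqref{square}.

The choice $\varphi=x$ gives $1-x^2\in\mathcal C_2$, and the first assertion follows. Suppose now that $\mathcal C_3$ contains the polynomials of degree at most $n$, where $n\ge2$. Take $\varphi=x\pm\eta x^n$ with $\eta>0$. Since $-a\in\mathcal C_3$, we obtain
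$$\eta^{-1}(a\varphi_x^2-a)=\pm2n\,ax^{n-1}+\eta n^2ax^{2n-2}\in\mathcal C_3 .$$
Letting $\eta\to0$ gives $\pm ax^{n-1}\in\mathcal C_3$, and this polynomial has degree $n+1$. We conclude by induction and the Weierstrass theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $w(t)$ be the solution of \eqref{P} with $\alpha=0$. By \eqref{basic}, the compact set $\mathcal K=\{w(t):T/2\le t\le T\}$ consists of functions bounded by some $M$. Comparison with the solution starting from $\min\{u_0,1\}$, together with \eqref{sandwich}, shows that $w(T)$ has a positive lower bound. Hence there is $\varphi\in C([-1,1])$ with $\|e^\varphi w(T)-u^*\|<\ve$.

By Lemmas \ref{cone} and \ref{transfer}, there are three-mode controls of durations $\tau_n\to0$ whose solution maps tend to $e^\varphi$, uniformly on $\mathcal K$ and in the starting time. Apply the zero control up to time $T-\tau_n$, and then the $n$-th of these controls. The final states converge to $e^\varphi w(T)$.
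\end{proof}

\subsection{Loss of memory}
\begin{lemma}\label{logc}
Let $\alpha$ be concave and let $f=-\delta|u|^{\vartheta-1}u$ with $\delta\ge0$, $\vartheta\ge1$. Let $u_0$ be smooth, positive and log-concave on $[-1,1]$. Then
$$R(t):=-\max_{|x|\le1}(\log u)_{xx}(x,t)\ge0\qquad\text{on }[0,T].$$
If $f=0$, then also
\begin{equation}\label{riccati}
\frac1{1+R(t)}\ge\frac1{1+R(T)}-8T,\qquad0\le t\le T .
\end{equation}
\end{lemma}

\begin{proof}
Put $\psi=\log u$, $p=\psi_x$, $r=\psi_{xx}$ and $g(\psi)=-\delta e^{(\vartheta-1)\psi}$. Then
\begin{equation}\label{psi}
\psi_t=ar-2xp+ap^2+\alpha+g(\psi).
\end{equation}
Differentiating twice, we find
$$r_t=ar_{xx}+(2ap-6x)r_x+(2ar-8xp-6+g')r+(g''-2)p^2+\alpha_{xx}.$$
At a maximum point of $r(\cdot,t)$ the first two terms have a nonpositive sum. This includes $x=\pm1$, where $a=0$ and $xr_x\ge0$. Furthermore $g''\le0$, $\alpha_{xx}\le0$, and
$$2ar^2-8xpr-2p^2\le(2a+8x^2)r^2\le8r^2 .$$
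The Lipschitz function $R$ therefore satisfies $-R'\le8R^2+(6-g')R$ almost everywhere, with $g'$ bounded. In particular $-R'\le C|R|$, and Gronwall's lemma gives $R\ge0$. If $f=0$, then $-R'\le8(1+R)^2$, which integrates to \eqref{riccati}.
\end{proof}

\begin{lemma}\label{twopoint}
Let $q(x,t)$ be continuous on $\overline{Q}_T$ and nonincreasing in $x$. Let $F$ be continuous on $\overline{Q}_T$ and smooth on each rectangle $[-1,1]\times[t_{k-1},t_k]$. Suppose that
$$F_t=AF+q\,aF_x,\qquad|F(\cdot,0)|\le1 .$$
Then $\max F(\cdot,T)-\min F(\cdot,T)\le2\rho(T)$.
\end{lemma}

\begin{proof}
{\bf Step 1:} {\it Change of variable.} Set $x=\tanh s$. Then $a\partial_x=\partial_s$ and $A=\cosh^2s\;\partial_s^2$. For $-1\le x_1<x_2\le1$, with $x_i=\tanh s_i$, define
$$d=\frac{s_2-s_1}2\in(0,\infty],\qquad\mu(x_1,x_2)=\tanh d\in(0,1].$$
The function $\mu$ is continuous on $\{x_1<x_2\}$, and $\mu(-x,x)=x$. For interior points put $c_i=\cosh s_i$. Since $2c_1c_2=\cosh(s_1+s_2)+\cosh2d\ge2\cosh^2d$, we have
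\begin{equation}\label{cosh}
\frac{c_1+c_2}2\ge\cosh d,\qquad x_2-x_1=\frac{\sinh2d}{c_1c_2}\le2\mu .
\end{equation}

{\bf Step 2:} {\it The barrier.} Let $\Phi_n(\cdot,t)=S(t)\tanh(n\,\cdot)$. The function $y=\partial_t\Phi_n$ is a smooth odd solution of $y_t=Ay$, and $y\le0$ on $[0,1]$ at $t=0$. It vanishes at $x=0$. At a maximum over $[0,1]$ located at $x=1$ we have $Ay=-2y_x\le0$. The maximum principle thus gives $y\le0$ on $[0,1]$ for all $t$. So $a\,\partial_x\Phi_n$ is nonincreasing on $[0,1]$. It vanishes at $x=1$, hence $\partial_x\Phi_n\ge0$ on $[0,1]$.

For $\ve>0$ let $\Phi=(1+\ve)\Phi_n+\ve e^{-2t}x$. On $[0,1]\times[0,T]$ we have
$$\Phi\ge0,\qquad\Phi_x>0,\qquad\Phi_t=A\Phi\le0 .$$
Consider
$$Z(x_1,x_2,t)=F(x_2,t)-F(x_1,t)-2\Phi(\mu(x_1,x_2),t)-\ve t .$$
Let $\ell\ge1$ be a Lipschitz constant of $F(\cdot,0)$, and take $n$ so large that $(1+\ve)\tanh(n/\ell)\ge1$. By concavity, $\Phi(\mu,0)\ge\min\{1,\ell\mu\}$. By \eqref{cosh}, $Z\le0$ at $t=0$.

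{\bf Step 3:} {\it The inequality $Z\le0$ persists.} Suppose that $\sup Z>0$. Since $Z\le F(x_2,t)-F(x_1,t)$, a maximizing sequence stays away from the diagonal. The supremum is therefore attained at a point with $x_1<x_2$ and $t>0$. The left derivative $Z_t$ is nonnegative there. We exclude each possible location.

\underline{Case 1:} $-1<x_1<x_2<1$. Write $\varphi(d,t)=\Phi(\tanh d,t)$, so that $\varphi_t=\cosh^2d\;\varphi_{dd}\le0$. The first derivatives of $Z$ in $s_1,s_2$ vanish, which gives $F_s(s_1)=F_s(s_2)=\varphi_d>0$. The second derivative in the constant direction $(-c_1,c_2)$ is nonpositive. With \eqref{cosh}, this yields
$$c_2^2F_{ss}(s_2)-c_1^2F_{ss}(s_1)\le2\Big(\frac{c_1+c_2}2\Big)^2\varphi_{dd}\le2\varphi_t .$$
Hence $Z_t\le\big(q(x_2,t)-q(x_1,t)\big)\varphi_d-\ve<0$, a contradiction.

\underline{Case 2:} exactly one point is a pole, say $x_2=1$ and $x_1>-1$. At $1-h$ we have $e^s=\sqrt{(2-h)/h}$, so $1-\mu(x_1,1-h)\ge c\sqrt h$ for small $h$, with $c>0$. Replacing $x_2$ by $1-h$ lowers $\Phi(\mu,t)$ by at least a positive multiple of $\sqrt h$, while $F(x_2,t)$ changes by $O(h)$. Thus $Z$ increases, a contradiction. The other pole is symmetric.

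\underline{Case 3:} $(x_1,x_2)=(-1,1)$. The function $G(x)=F(x,t)-F(-x,t)-2\Phi(x,t)$ attains its maximum over $(0,1]$ at $x=1$, so $G'(1)\ge0$. At the poles the equations read $F_t(\pm1)=\mp2F_x(\pm1)$ and $\Phi_t(1)=-2\Phi_x(1)$. Hence $Z_t=-2G'(1)-\ve<0$, again a contradiction.

We have proved that $F(x_2,T)-F(x_1,T)\le2\Phi(1,T)+\ve T$ whenever $x_1<x_2$. As $n\to\infty$ and then $\ve\to0$, the right-hand side tends to $2\rho(T)$. The same argument applies to $-F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $K$ be the propagator of the control, and let $g$ be smooth with $|g|\le1$. Let $h$ and $w$ solve the linear problem with the reversed control and with initial states $1$ and $g$. Then $h(T)=K^*1$ and $w(T)=K^*g$. The quotient $F=w/h$ satisfies
\begin{equation}\label{quotient}
F_t=AF+2(\log h)_x\,aF_x .
\end{equation}
The reversed control is concave, so $(\log h)_x$ is nonincreasing in $x$ by Lemma \ref{logc}. Hence Lemma \ref{twopoint} applies to $F$. Now
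$$\frac{\langle g,u(T)\rangle}{\|u(T)\|_1}=\frac{\langle F(T)h(T),u_0\rangle}{\langle h(T),u_0\rangle}$$
is an average of $F(T)$, and so is the corresponding quantity for $v$. The two differ by at most $2\rho(T)$. Taking the supremum over $g$ gives \eqref{memory}.

For $\alpha=0$, let $u_0$ and $v_0$ have integral one and concentrate at $1$ and $-1$ respectively. The left-hand side of \eqref{memory} is at least $\langle S(T)\sgn,u_0-v_0\rangle$. This tends to $2\rho(T)$, because $S(T)\sgn$ is continuous and odd.
\end{proof}

\subsection{Failure of controllability with two modes}
\begin{proof}[Proof of Theorem \ref{T3}]
Part (ii) follows from Lemma \ref{logc}, since $x^2$ is not an almost everywhere limit of log-concave functions.

For part (i), by \eqref{sandwich} it suffices to prove \eqref{valley} for $f=0$ and $L=0$. The inequality is preserved under $L^2$ limits. Finite sums of functions $Ce^{-n(x-y)^2}$ with $C,n>0$ are dense in $L^2_+$, as one sees from Riemann sums of a Gaussian mollification. We may thus assume that $u_0$ is such a sum. By linearity and Lemma \ref{logc},
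$$\frac z{\|z\|_1}=\sum_jm_j\pi_j,\qquad m_j>0,\quad\sum_jm_j=1,$$
where the $\pi_j$ are log-concave probability densities. They are normalized final states for one and the same control.

Fix $x\in(-1,1)$. Put $G_j=\int_{-1}^x\pi_j$ and $U=\sum_jm_jG_j$. A log-concave function is bounded by its value at $x$ on at least one side of $x$. Hence
$$2\pi_j(x)\ge\min\{G_j,1-G_j\}\ge G_j(1-G_j).$$
Summing over $j$, we obtain
\begin{equation}\label{var}
\frac{2z(x)}{\|z\|_1}\ge U(1-U)-\sum_jm_j(G_j-U)^2 .
\end{equation}
Let $d_-=U-\min_jG_j\le U$ and $d_+=\max_jG_j-U\le1-U$. Since $|G_i-G_j|\le\frac12\|\pi_i-\pi_j\|_1$, Theorem \ref{T2} gives $d_-+d_+\le\rho(T)$. Averaging the inequalities $(G_j-U+d_-)(d_+-G_j+U)\ge0$, we get
$$\sum_jm_j(G_j-U)^2\le d_-d_+=d_-d_+U+d_-d_+(1-U)\le(d_-+d_+)\,U(1-U).$$
So the right-hand side of \eqref{var} is at least $(1-\rho(T))U(1-U)$, which is \eqref{valley}.

Finally, the elements of $L^2_+$ that satisfy \eqref{valley} form a closed set depending only on $T$ and $L$. The function $x^2$ violates \eqref{valley} near $0$, so it has positive distance from this set.
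\end{proof}

\subsection{Real zeros}
Let $\mathcal P$ be the set of real polynomials that are positive on $[-1,1]$ and have no nonreal zeros. The following lemma is proved in the appendix.

\begin{lemma}\label{closure}
The set $\LP$ is the closure of $\mathcal P$, both in $L^1(-1,1)$ and in $L^2(-1,1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T4}]
{\bf Step 1:} {\it The free semigroup preserves $\LP$.} By density it suffices to consider $q_0\in\mathcal P$ with simple zeros. Then $q(\cdot,t)=S(t)q_0$ is a polynomial of the same degree, and it is positive on $[-1,1]$. The equation $q_t=(1-x^2)q_{xx}-2xq_x$ is an identity between polynomials, so it holds for all $x\in\R$.

Suppose that the zeros do not remain real and simple, and let $t_*>0$ be the first time at which this happens. By continuity the zeros are still real at $t_*$. Hence there is a zero $x_*$ of multiplicity $k\ge2$, and $|x_*|>1$. Put $g=\partial_x^{k-2}q$ and $D=g_x^2-gg_{xx}$. At $(x_*,t_*)$ we have
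$$g=g_x=0,\qquad g_{xx}\ne0,\qquad g_t=(1-x_*^2)g_{xx}.$$
Therefore $D=0$ and $D_t=(x_*^2-1)g_{xx}^2>0$ at this point. It follows that $D(x_*,t)<0$ for $t$ slightly smaller than $t_*$. But for such $t$ the zeros $y_j$ of $g$ are real, by Rolle's theorem, and so $D=g^2\sum_j(x-y_j)^{-2}\ge0$ on $\R$. This contradiction shows that $q(\cdot,t)\in\mathcal P$ for all $t$.

{\bf Step 2:} {\it The controlled equation.} By \eqref{LP}, multiplication by $e^{b_0+b_1x}$ preserves $\LP$. For affine $\alpha_k$, Trotter's formula
$$e^{t(A+\alpha_k)}w=\lim_{n\to\infty}\big(S(t/n)e^{t\alpha_k/n}\big)^nw$$
then shows that every two-mode propagator $K$ preserves $\LP$. In particular $K1\in\LP$. The distance estimate is Theorem \ref{T2} with $v(T)=K1$. The last assertion follows from Lemma \ref{closure}, because $\rho(T)\to0$ as $T\to\infty$.
\end{proof}

\subsection{Two modes in small time}
\begin{proof}[Proof of Theorem \ref{T5} (i)]
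By \eqref{sandwich} we may take $f=0$. The inclusion $\supseteq$ follows from Lemma \ref{cone}, since $\mathcal I(u_0)$ is closed. Conversely, suppose that $u_n(T_n)\to u^*\ne0$ in $L^2$ and almost everywhere, with $T_n\to0$. Let $h_n$ be the solution with the same control as $u_n$ and with initial state $1$. Put $\psi_n=\log h_n$ and $F_n=u_n/h_n$. By comparison, $\min u_0\le F_n\le\max u_0$.

Choose three interior points at which $u_n(T_n)$ has a positive finite limit. The values of $\psi_n(T_n)$ at these points are bounded. Let $\Delta$ denote the second divided difference at these points.

{\bf Step 1:} {\it A bound on $(\psi_n)_{xx}$.} Let $R_n(t)$ be the quantity of Lemma \ref{logc} for $h_n$. Since $R_n(T_n)\le-2\Delta\psi_n(T_n)$, the numbers $R_n(T_n)$ are bounded. By \eqref{riccati}, $R_n(t)$ is bounded uniformly for $t\in[0,T_n]$ and large $n$.

By Theorem \ref{T4}, $h_n(t)$ has the form \eqref{LP}. Hence $-(\psi_n)_{xx}=2c+\sum_j\zeta_j^2(1+\zeta_jx)^{-2}$. This lies between $\sigma/4$ and $\sigma/(1-|x|)^2$, where $\sigma=2c+\sum_j\zeta_j^2$. Therefore
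$$|(\psi_n)_{xx}(x,t)|\le\frac{4R_n(t)}{(1-|x|)^2}.$$
With $\kappa_n(t)=(\psi_n)_x(0,t)$, it follows that $(\psi_n)_x=\kappa_n(t)+O(1)$. Here and below, the errors are uniform in $n$, in $t$, and in $x$ on compact subsets of $(-1,1)$.

{\bf Step 2:} {\it The limit of $h_n(T_n)$.} Let $c_n=\int_0^{T_n}\kappa_n^2\,dt$, so that $\int_0^{T_n}|\kappa_n|\,dt\le\sqrt{T_nc_n}$. Integrating \eqref{psi} in time gives
$$\psi_n(x,T_n)=\ell_n(x)+c_n(1-x^2)+O\big(T_n+\sqrt{T_nc_n}\big),$$
with $\ell_n$ affine. Applying $\Delta$, we get $c_n\le C+C\sqrt{T_nc_n}$. Thus $c_n$ is bounded, the error tends to zero, and the coefficients of $\ell_n$ are bounded. Along a subsequence, $h_n(x,T_n)\to Ce^{bx-cx^2}$ on $(-1,1)$, for some $C>0$, $b\in\R$ and $c\ge0$.

{\bf Step 3:} {\it The limit of $F_n(T_n)$.} Fix $\ve>0$ and a compact interval $J\subset(-1,1)$ with centre $x_0$. Choose $B$ so large that $|u_0(x)-u_0(x_0)|\le\ve+B(x-x_0)^2$ on $J$ and $B(x-x_0)^2\ge\max u_0$ on $\partial J$. The function $F_n$ solves \eqref{quotient} with $h=h_n$. By Step 1 there is $B'$, independent of $n$, such that
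$$u_0(x_0)\pm\Big(\ve+B(x-x_0)^2+B'\int_0^t(1+|\kappa_n|)\Big)$$
are a supersolution and a subsolution on $J\times[0,T_n]$. They enclose $F_n$ on the parabolic boundary, hence everywhere. The integral tends to zero by Step 2, and $\ve$ is arbitrary. So $F_n(x_0,T_n)\to u_0(x_0)$, and $u^*=Ce^{bx-cx^2}u_0$.
\end{proof}

For part (ii) we show that any target can be produced from suitable data supported arbitrarily close to a pole. For $\beta\in(-1,1)$, let $\mathcal D_\beta$ be the set of nonnegative functions in $C_c^\infty(-1,\beta)$.

\begin{lemma}\label{pole}
Let $\beta\in(-1,1)$, $v\in L^2_+$ and $\ve>0$. There are $w\in\mathcal D_\beta$ and a two-mode control of duration less than $\ve$ whose propagator satisfies $\|Kw-v\|<\ve$.
\end{lemma}

\begin{proof}
By the Cauchy--Kovalevskaya theorem and the compactness of $[-1,1]$, for small $\sigma_0>0$ there is a smooth function $\Psi(x,\sigma)$ on $[-1,1]\times[0,\sigma_0]$ with
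$$\Psi_\sigma=a\Psi_x^2,\qquad\Psi(x,\sigma_0)=-x,\qquad\Psi_x<0 .$$
Consider the transport equation
\begin{equation}\label{transport}
V_\sigma=2a\Psi_xV_x+(A\Psi)V .
\end{equation}
Its characteristics $\dot x=-2a\Psi_x$ fix the poles and move every other point strictly to the right. Let $X(x)$ be the position at $\sigma=0$ of the characteristic through $(x,\sigma_0)$. Then $X$ is an increasing homeomorphism of $[-1,1]$ with $X(x)<x$ on $(-1,1)$. Its iterates therefore satisfy $X^k(x)\to-1$ for every $x<1$.

By density we may assume that $v\in\mathcal D_\gamma$ for some $\gamma<1$. The solution of \eqref{transport} with $V(\cdot,\sigma_0)=v$ is smooth, and $V(\cdot,0)\in\mathcal D_{X(\gamma)}$. Apply Lemma \ref{conj} to $\Theta=\kappa\Psi(x,\kappa t)$ and $V(x,\kappa t)$, with $\tau=\sigma_0/\kappa$. Here $W=0$ and $E=-AV$. Thus $w_1=e^{\kappa\Psi(\cdot,0)}V(\cdot,0)\in\mathcal D_{X(\gamma)}$ satisfies
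$$\|e^{\kappa x}S(\sigma_0/\kappa)w_1-v\|\le C/\kappa .$$
Since $e^{\kappa x}\in\mathcal G_2$, there is a two-mode propagator $K_1$ for which the duration and the error $\|K_1w_1-v\|$ are both as small as we wish, provided $\kappa$ is large.

Fix $k$ with $X^k(\gamma)\le\beta$. Repeat the construction with the target $w_1$, obtaining $K_2$ and $w_2\in\mathcal D_{X^2(\gamma)}$, and continue up to $w_k$. At each stage require a duration less than $\ve/k$, and an error less than $\ve/k$ divided by the norm of the product of the propagators already chosen. Then $K=K_1\cdots K_k$ and $w=w_k$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5} (ii)]
Let $\{v_j\}$ be dense in $L^2_+$. Let $O_{jk}$ be the set of $u_0\in L^2_+$ that some two-mode control of duration less than $1/k$ steers to distance less than $1/k$ from $v_j$. These sets are open by \eqref{basic}, and their intersection is $\{u_0:\mathcal I(u_0)=L^2_+\}$. By Baire's theorem it remains to show that each $O_{jk}$ is dense.

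Let $u_0\ge0$ be bounded and vanish on $(-1,\gamma')$ for some $\gamma'\in(-1,1)$. Such states are dense in $L^2_+$. Fix $-1<\beta<\gamma<\gamma'$, and let $\Lambda$ be given by Lemma \ref{transfer} for $M=\|u_0\|_\infty+1$. For $0<\ve<1/2$, take $w$ and $K$ from Lemma \ref{pole} with $v=v_j$, and set
$$u_b=u_0+e^{b(x-\gamma)}w .$$
Because of the position of the supports, $u_b\to u_0$ and $e^{-b(x-\gamma)}u_b\to w$ uniformly as $b\to\infty$. Fix $b$ with $\|u_b-u_0\|_\infty<\ve$ and $\|Ke^{-b(x-\gamma)}u_b-v_j\|<2\ve$.

Since $e^{-b(x-\gamma)}\in\mathcal G_2$, there is a two-mode propagator $K'$ of duration less than $2\ve$ with $\|K'u_b-v_j\|<3\ve$. By Lemma \ref{transfer}, a two-mode control of duration less than $4\ve$ drives \eqref{P} from $u_b$ to within
$$4\ve+(e^{4\Lambda\ve}-1)(\|v_j\|+3\ve)$$
of $v_j$. Hence $u_b\in O_{jk}$ when $\ve$ is small, and $u_0$ lies in the closure of $O_{jk}$.
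\end{proof}

\section{Consequences for energy balance models}\label{climate}
The annual mean insolation is usually approximated by $1+S_2P_2(x)$ with $S_2\approx-0.48$, and the main seasonal correction is a multiple of $P_1$ (see \cite{N,NC}). These profiles are concave. Theorem \ref{T3} therefore applies to every control of the form
$$b_0(t)+b_1(t)x+Q(t)\big(1+S_2P_2(x)\big),\qquad Q\ge0 .$$
So the third mode is useful only if it can be given the sign that favours both poles over the equator.

When $|f|\le L|u|$, it must also be available with unbounded strength. Indeed, if $\alpha=b_0(t)+b_1(t)x+b_2(t)x^2$, then $\alpha-b_2^+(t)x^2$ is concave. By comparison, \eqref{valley} holds with $LT$ replaced by $LT+\int_0^Tb_2^+\,dt$. Hence this integral tends to infinity along any sequence of three-mode controls and initial states for which $u(T)\to x^2$.

These statements concern the multiplicative equation \eqref{P}. In the full Budyko--Sellers model the insolation multiplies the coalbedo instead of the temperature, and we do not treat that case.

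\subsubsection*{Related open problems}
We have not determined the closure of the two-mode reachable set at a fixed positive time. Theorems \ref{T3} and \ref{T4} give necessary conditions only. It is also open which other nonlinearities satisfying (F) prevent controllability with two modes, and which other choices of Legendre polynomials give controllability. Finally, Lemma \ref{logc} and Theorem \ref{T4} use the fact that $a$ is quadratic, and we make no claim for the other diffusion coefficients of \cite{F}.

\section{Appendix: the proofs of two auxiliary results}

\begin{proof}[Proof of Proposition \ref{exist}]
Consider first $z_t=Az+bz$ with $b\in L^\infty(Q_T)$. After adding a constant to $b$ we may assume $b\ge0$ and iterate Duhamel's formula. This shows that solutions with nonnegative data are nonnegative and increase with $b$. In particular, $|z(t)|\le e^{t\sup b}S(t)|z(0)|$ for all data.

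Let $0\le u_0\le M$, and truncate the argument $u$ of $f$ at a level above $Me^{\gamma T}$. The truncated nonlinearity is globally Lipschitz, with difference quotients at most $\nu$. The truncated problem has a unique mild solution. This solution, and the difference of two such solutions, satisfy linear equations with bounded coefficients $b\le\gamma$. We obtain \eqref{basic} and the preservation of order, and we see that the truncation is inactive. Since its level is arbitrary, bounded solutions are unique.

Under the additional hypothesis, the coefficient $b=\alpha+f(x,t,u)/u$, taken equal to $\alpha$ where $u=0$, lies between $\alpha-L$ and $\alpha+L$. This gives \eqref{sandwich}. All the statements extend to $L^2_+$ on approximating $u_0$ by $\min\{u_0,n\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{closure}]
Each function \eqref{LP} is a uniform limit on $[-1,1]$ of elements of $\mathcal P$. To see this, truncate the product, move the $\zeta_j$ slightly towards $0$, and approximate the exponentials by $(1+bx/n)^n$ and $(1-cx^2/n)^n$.

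Conversely, let $q_n=C_n\prod_j(1+\zeta_{nj}x)\in\mathcal P$ converge to $u\ne0$ in $L^1$ and almost everywhere. Here $C_n>0$ and $|\zeta_{nj}|<1$. Put $b_n=\sum_j\zeta_{nj}$ and $\sigma_n=\sum_j\zeta_{nj}^2$. There are three interior points at which $\log q_n$ is bounded. Since $-(\log q_n)''\ge\sigma_n/4$, the second divided difference at these points shows that $\sigma_n$ is bounded. The inequality
$$|\log q_n(x)-\log C_n-b_nx|\le\frac{\sigma_n}{1-|x|}$$
then shows that $\log C_n$ and $b_n$ are bounded. From $|(1+z)e^{-z}|\le e^{|z|^2/2}$ we get
$$|q_n(z)|\le C_n\exp\big(|b_n||z|+\sigma_n|z|^2/2\big),\qquad z\in\mathbb C .$$
By Montel's theorem, a subsequence converges locally uniformly in $\mathbb C$ to an entire extension of $u$.

The Laguerre--P\'olya theorem \cite[Chapter VIII]{L} states that such a limit of real polynomials with only real zeros has the form $Cz^ke^{bz-cz^2}\prod_j(1+\zeta_jz)e^{-\zeta_jz}$, with real parameters, $c\ge0$ and $\sum_j\zeta_j^2<\infty$. By Hurwitz's theorem the limit has no zero in the open unit disc. Hence $k=0$ and $|\zeta_j|\le1$. Finally $C>0$, because $u\ge0$.
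\end{proof}

\end{document}
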